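\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}

\title{\bf The Cost of Consistency in \\ Propositional Defeasible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Defeasible logic has linear complexity, but its conclusions can contradict its own strict rules.
We study the cost of removing this defect, for all logics at once, in terms of five postulates:
consistency, independence, extensionality, neutrality and reasoning by cases.
Any two of the first three can be met in linear time.
Together they exclude time $O(N^{2-\delta})$ for every $\delta>0$, unless the randomized Strong Exponential Time Hypothesis fails.
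All five make inference co-NP-hard, even with Horn strict rules.
If only reasoning by cases is given up, the other four are met exactly by a family of logics
that depend on numerical thresholds.
On any given theory without defeaters and with a consistent strict part,
a randomly chosen member of the family can be evaluated in polynomial time with high probability.
The random choice is necessary for algorithms that see the strict rules only through consistency tests.
\end{abstract}

\section{Introduction} \label{intro}

Sceptical non-monotonic inference tends to be intractable even when the underlying classical reasoning is easy.
For example, inference from all maximal consistent subsets of a Horn knowledge base is co-NP-hard,
and so are its usual refinements \cite{EG92,CLS98}.
Results of this kind are proved for one logic at a time.
There are general lower bounds for belief revision \cite{Nebel98},
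but they rest on the hardness of full propositional logic.
They leave room for a well-behaved and fast logic over Horn rules that has not yet been found.

Defeasible logic \cite{Nute94} is a prominent exception to this intractability.
Maher \cite{Maher01} showed that its conclusions can be computed in linear time,
and the same holds for later variants \cite{MTAWC20}.
He attributed this in part to the locality of conflict: a literal is opposed only by its complement.
He expected inference rules to become more complex when conflicts cannot be identified in advance.

Locality has a price.
Two conclusions can be incompatible because of strict rules, and defeasible logic may draw both.
Failures of this kind led Caminada and Amgoud \cite{CA07} to their rationality postulates.
Several remedies are known.
Argumentation systems add transposed forms of the strict rules \cite{CA07,MP13}.
Possibilistic inference discards a whole level of defaults, including those unrelated to the conflict \cite{BCDLP93}.
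A total order on the defaults settles every conflict \cite{Brewka89},
but the order must be invented when the theory does not supply it.

In this paper we ask what can be achieved by {\em any} remedy.
We treat a logic as an arbitrary function from theories to conclusions, and consider five postulates.
{\em Consistency} says that the accepted defaults do not contradict the strict rules.
{\em Independence} says that a default about an atom mentioned nowhere else is accepted.
{\em Extensionality} says that strict rules matter only through what they entail about the defaults.
{\em Neutrality} says that the names of atoms are immaterial.
{\em Or} is reasoning by cases; it implies Extensionality.
The postulates are imposed only on {\em simple} theories,
which consist of unconditional defaults and Horn strict rules.
For these theories we classify every combination of the postulates.

\begin{itemize}
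\item
If Consistency or Independence is given up, or Extensionality together with Or,
the remaining postulates can be met in linear time.

\item
Consistency, Independence and Extensionality together require essentially quadratic time,
assuming the randomized Strong Exponential Time Hypothesis.
Quadratic time suffices if Neutrality is not required.

\item
Every logic that satisfies all five postulates is co-NP-hard.

\item
The four postulates other than Or are satisfied by each member of a family of {\em threshold logics}.
For each theory, if the thresholds are drawn at random,
the conclusions can be computed in polynomial time with high probability.
\end{itemize}

The threshold logics are not confined to simple theories.
They apply to all theories without defeaters whose strict part is consistent, and they take account of priorities.
They satisfy the closure and consistency postulates of \cite{CA07}
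and the non-interference postulate of \cite{CCD12}.
Their time bound is not a worst-case bound for one fixed logic.
We prove that a fixed logic with the four postulates needs exponentially many consistency tests,
if such tests are its only access to the strict rules.
For unrestricted algorithms we give a reduction from a code equivalence problem,
but we do not prove NP-hardness.

The next section introduces the theories and the postulates.
Section \ref{lower} proves the lower bounds.
Section \ref{upper} constructs the logics, analyses the algorithm for threshold logics,
and ends with the classification.
Techniques taken from earlier work are credited where they are used.

\section{Defeasible Logics} \label{sec:dl}

\subsection{An Informal Presentation}

A defeasible theory contains facts, strict rules (written with $\rightarrow$),
defeasible rules (written with $\Rightarrow$) and priorities among rules.
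A defeasible rule with an empty body is a {\em presumption}.
The following theory is adapted from an example in \cite{CA07}.
\[
\begin{array}{lrl@{\qquad}lrl}
r_1: & \Rightarrow & \mathit{married}  & r_4: & \mathit{married}  \rightarrow & \mathit{hasWife} \\
r_2: & \Rightarrow & \mathit{bachelor} & r_5: & \mathit{bachelor} \rightarrow & \neg \mathit{hasWife} \\
r_3: & \Rightarrow & \mathit{employed} & & &
\end{array}
\]
No rule argues directly against a presumption, so defeasible logic accepts all three.
Yet $r_4$ and $r_5$ make it impossible to be both married and a bachelor.
This is a failure of Consistency.

We could reject all presumptions as soon as they are jointly contradictory.
Then $\mathit{employed}$ is lost, although nothing in the theory bears on it.
This is the drowning effect of \cite{BCDLP93}, and it violates Independence.

We could instead go through the presumptions in alphabetical order, and keep each one that causes no contradiction.
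Then $\mathit{bachelor}$ wins because of its spelling, which violates Neutrality.

A third course is to reject the presumptions that are connected by rules to the contradiction.
This gives the expected result, $\mathit{employed}$ alone.
But suppose we add the rule $\mathit{married}, \mathit{employed} \rightarrow \mathit{hasWife}$,
which already follows from $r_4$.
Now $\mathit{employed}$ is lost, although the strict knowledge has not changed.
This violates Extensionality.

Finally, we could accept what is common to all maximal consistent sets of presumptions, as sceptical default logic does.
This has none of the faults above.
It also supports reasoning by cases:
if one of two bodies of strict knowledge is known to hold, and each would let us accept $p$, then we accept $p$.
However, it is intractable.

\subsection{Formal Definition}

A {\em theory} is a triple $D=(F,R,>)$.
Here $F$ is a finite set of propositional literals, $R$ is a finite set of strict and defeasible rules,
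and $>$ is an acyclic relation on $R$.
Each rule has a finite set of literals as its body and a literal as its head.
We do not consider defeaters.
The set of defeasible rules is denoted by $R_d$.
The {\em size} $N$ of a theory is its number of symbols, and time is measured on a random-access machine.

For a set $X$ of literals, $\Cn(X)$ is the least superset of $F\cup X$ that is closed under the strict rules.
It can be computed in linear time \cite{DG84}.
A set of literals is {\em contradictory} if it contains an atom and its negation.
We assume throughout that the strict part of a theory is consistent, meaning that $\Cn(\emptyset)$ is not contradictory.

A {\em logic} is any function $L$ that assigns a set $L(D)$ of literals to each theory $D$.
For defeasible logic itself, $L(D)$ is the set of defeasibly provable literals.

\begin{defn}
A {\em simple theory} $(P,S)$ has no facts and no priorities.
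Its defeasible rules are the presumptions $\Rightarrow p$, for $p$ in a set $P$ of atoms.
Its strict rules $S$ have only atoms in their bodies, and no atom of $P$ occurs in a head, negated or not.

A set $X\subseteq P$ is {\em feasible} if $\Cn(X)$ is not contradictory.
We write $\K(P,S)$ for the family of feasible sets.
Given a logic $L$, the set of {\em accepted} presumptions is $\Acc(P,S)=L(P,S)\cap P$.
\end{defn}

The family $\K(P,S)$ contains $\emptyset$ and is closed under subsets.
Read classically, $S$ is a set of Horn clauses.
Hence $X$ is feasible exactly when $S$ has a classical model whose true atoms in $P$ are those of $X$.
So $\K(P,S)$ records precisely what $S$ entails about $P$.

\subsection{Postulates}

Each postulate is a condition on all simple theories.

\begin{description}
\item[Consistency.] $\Acc(P,S)$ is feasible.

\item[Independence.] If $p\in P$ occurs in no rule of $S$, then $p\in\Acc(P,S)$.

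\item[Extensionality.] If $\K(P,S)=\K(P,S')$, then $\Acc(P,S)=\Acc(P,S')$.

\item[Neutrality.] For every permutation $\pi$ of the atoms, $\Acc(\pi P,\pi S)=\pi\Acc(P,S)$.

\item[Or.] If $\K(P,S)=\K(P,S_1)\cup\K(P,S_2)$, then
$\Acc(P,S_1)\cap\Acc(P,S_2)\subseteq\Acc(P,S)$.
\end{description}

Consistency is the indirect consistency of \cite{CA07}, restricted to presumptions.
Independence follows from non-interference \cite{CCD12} in any logic that accepts a lone presumption.
In Extensionality the sets $S$ and $S'$ may use different auxiliary atoms,
so it is stronger than invariance under logical equivalence in a fixed language.
Or is the rule of that name in \cite{KLM90}, with the strict knowledge as premise.
Taking $S_1=S_2$ shows that Or implies Extensionality.

Following \cite{RM70}, we call $p\in P$ {\em innocent} if $X\cup\{p\}$ is feasible whenever $X$ is.
Equivalently, $p$ belongs to every maximal feasible set.

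\begin{lemma} \label{innocent}
A logic that satisfies Independence and Extensionality accepts every innocent presumption.
\end{lemma}
\begin{proof}
Let $p$ be innocent in $(P,S)$, and obtain $S'$ by deleting the rules with $p$ in their body.
Since $p$ occurs in no head, it does not occur in $S'$,
and the deleted rules never fire from a set that omits $p$.
Hence $X\in\K(P,S')$ iff $X\setminus\{p\}\in\K(P,S)$.
By innocence and closure under subsets, the latter holds iff $X\in\K(P,S)$.
Now $p\in\Acc(P,S')$ by Independence, and so $p\in\Acc(P,S)$ by Extensionality.
\end{proof}

We also allow a logic to depend on parameters that are drawn at random.

\begin{defn} \label{randomlogic}
A {\em random logic} is a family of logics $L_\omega$, indexed by an infinite sequence $\omega$ of fair bits.
It satisfies a postulate if every $L_\omega$ does.
It is {\em computable in time} $T(N)$ on a class of theories if there is a randomized algorithm,
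with access to $\omega$ and running in time $T(N)$,
that for each theory $D$ in the class outputs $L_\omega(D)$ with probability at least $2/3$.
The probability is taken over $\omega$ and the algorithm's own random choices.
On simple theories we ask only for the accepted presumptions.
\end{defn}

The postulates must hold exactly, for every value of the parameters.
Only the success of the algorithm is probabilistic.
An ordinary logic is a random logic that ignores $\omega$,
so lower bounds for random logics apply to ordinary ones.

\section{The Lower Bounds} \label{lower}

\subsection{Three Postulates}

The randomized Strong Exponential Time Hypothesis (SETH) \cite{IP01} is the following statement.
For every $\gamma>0$ there is a $w$ such that no bounded-error randomized algorithm
decides the satisfiability of $w$-CNF formulas with $v$ variables in time $O(2^{(1-\gamma)v})$.

Our first reduction splits the variables as in \cite{Williams05}.
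It is close to the lower bound of J\"arvisalo and Korhonen \cite{JK14} for failed literals in Horn formulas.
We add a sampling step in the manner of \cite{VV86}, to reach theories on which the postulates determine the answer.

\begin{thm} \label{quad}
Assume randomized SETH, and let $\delta>0$.
No random logic that satisfies Consistency, Independence and Extensionality
is computable in time $O(N^{2-\delta})$ on simple theories.
\end{thm}
\begin{proof}
Suppose there is such a logic; we may assume $\delta<1$.
Let $\varphi$ be a CNF formula with $c\geq 1$ clauses and an even number $v$ of variables.
Let $\alpha$ range over assignments to the first half of the variables, and $\beta$ over assignments to the second half.
Call $\alpha$ {\em good} if it extends to a model of $\varphi$.

For a set $A$ of assignments $\alpha$, form a simple theory with presumptions $p_\alpha$ for $\alpha\in A$
and the strict rules
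\[
\begin{array}{rll}
p_\alpha & \rightarrow u_j & \mbox{if $\alpha\in A$ makes no literal of clause $j$ true,} \\
u_j & \rightarrow d_\beta & \mbox{if $\beta$ makes no literal of clause $j$ true,} \\
\{d_\beta \mid \mbox{all } \beta\} & \rightarrow \neg z, & \\
& \rightarrow z. &
\end{array}
\]
Its size is $O(c\,2^{v/2})$.
The atom $d_\beta$ is in $\Cn(\{p_\alpha\})$ exactly when $\alpha$ and $\beta$ together falsify a clause.
So $\{p_\alpha\}$ is feasible iff $\alpha$ is good.

Suppose $A$ contains exactly one good assignment $\alpha$.
Then the feasible sets are $\emptyset$ and $\{p_\alpha\}$, and $p_\alpha$ is innocent.
By Lemma \ref{innocent} and Consistency, every $L_\omega$ accepts exactly $\{p_\alpha\}$.

For each $i=1,\ldots,v/2+1$, we put each $\alpha$ into $A$ independently with probability $2^{-i}$
and run the algorithm for the logic, generating the bits of $\omega$ as needed.
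If the output is a singleton $\{p_\alpha\}$, we try all $\beta$ to see whether $\alpha$ is good.
We report that $\varphi$ is satisfiable only if we find a model.

If there are $g\geq1$ good assignments, one of the probabilities $\rho=2^{-i}$ satisfies $1/4<g\rho\leq1/2$.
For this $\rho$, the set $A$ contains exactly one good assignment with probability
\[
g\rho(1-\rho)^{g-1}\;\geq\; g\rho(1-g\rho)\;\geq\; 1/8 .
\]
Thus a model is found with probability at least $1/12$,
and a constant number of repetitions gives bounded error.
The total time is $2^{(1-\delta/2)v}$ times a polynomial in $c$ and $v$.
For each fixed $w$ we have $c=O(v^w)$, so this contradicts randomized SETH.
\end{proof}

\subsection{Five Postulates}

The remaining lower bounds use a range of theories lying between two extremes.
At one extreme a presumption $q$ is innocent, and must be accepted.
At the other it is interchangeable with every other presumption, and must be rejected.

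Let $V$ be a set of $2k$ atoms, with $k\geq1$, and let $P=V\cup\{q\}$ for a further atom $q$.
Let $\V$ be the family of all $k$-element subsets of $V$.
For $B\subseteq\V$ define
\[
\K_B \;=\; \{X\subseteq P \mid |X\cap V|<k\}\;\cup\; B .
\]
The next lemma uses Berkowitz's device \cite{Berkowitz82} for removing negations on inputs of fixed weight.

\begin{lemma} \label{slice}
Given a Boolean circuit that decides which members of $\V$ belong to $B$,
we can construct in polynomial time a simple theory $(P,S)$ with $\K(P,S)=\K_B$.
\end{lemma}
\begin{proof}
Identify a subset of $P$ with its characteristic vector.
For $U\subseteq V$ let $t_j(U)$ be the condition that at least $j$ atoms of $U$ are true.
It has a monotone circuit with $O(k^2)$ gates, obtained from the recurrence
$t_j(U)=t_j(U\setminus\{x\})\vee(x\wedge t_{j-1}(U\setminus\{x\}))$ for $x\in U$.

Take a circuit for $\V\setminus B$ and move its negations to the inputs, which at most doubles its size.
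On members of $\V$, the literal $\neg x$ has the same value as $t_k(V\setminus\{x\})$.
Substituting the latter for the former gives a monotone circuit $h$
that is true on $Z\in\V$ iff $Z\notin B$.
The monotone circuit
\[
g \;=\; t_{k+1}(V)\;\vee\;\bigl(t_k(V)\wedge(q\vee h)\bigr)
\]
is then false exactly on the members of $\K_B$.

Introduce a new atom for each gate.
A gate $e=a\wedge b$ becomes the rule $a,b\rightarrow e$,
and a gate $e=a\vee b$ becomes the rules $a\rightarrow e$ and $b\rightarrow e$.
A constant true gate has a rule with empty body, and a constant false gate has no rule.
Finally, add $\rightarrow z$ and $g\rightarrow\neg z$, where $z$ is new and $g$ denotes the output gate.
Then $\Cn(X)$ is contradictory iff the circuit is true on $X$.
\end{proof}

In particular every $\K_B$ arises from some simple theory, possibly a large one.
For a logic that satisfies Extensionality, we call $B$ {\em safe}
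if $q$ is accepted in the simple theories $(P,S)$ with $\K(P,S)=\K_B$.

\begin{lemma} \label{ends}
Suppose a logic satisfies Consistency, Independence, Extensionality and Neutrality.
Then
\begin{enumerate}
\item $\emptyset$ is safe;
\item $\V$ is not safe;
\item for every permutation $\pi$ of $V$, the family $B$ is safe iff $\pi B$ is safe.
\end{enumerate}
\end{lemma}
\begin{proof}
Membership in $\K_\emptyset$ does not depend on $q$.
So $q$ is innocent, and Lemma \ref{innocent} gives the first claim.

For the second, observe that $\K_\V=\{X\subseteq P\mid |X|\leq k\}$.
Choose $S$ with $\K(P,S)=\K_\V$, and let $\pi$ be any permutation of $P$, extended by the identity to the other atoms.
Then $\K(P,\pi S)=\pi\K_\V=\K_\V$.
Extensionality and Neutrality give
\[
\Acc(P,S)=\Acc(P,\pi S)=\pi\Acc(P,S).
\]
Hence $\Acc(P,S)$ is $\emptyset$ or $P$.
Since $P$ is not feasible, it is $\emptyset$.

The third claim follows from Neutrality, because a permutation $\pi$ of $V$ fixes $q$ and maps $\K_B$ to $\K_{\pi B}$.
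\end{proof}

\begin{thm} \label{conp}
For every logic that satisfies all five postulates,
deciding whether a presumption of a simple theory is accepted is co-NP-hard.
The reduction does not depend on the logic.
Consequently, no random logic with the five postulates is computable in polynomial time on simple theories,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{thm}
\begin{proof}
We first show that only the empty family is safe.
Since $\K_{B\cup B'}=\K_B\cup\K_{B'}$, the postulate Or implies that a finite union of safe families is safe.
Suppose that $B$ is safe and non-empty.
By Lemma \ref{ends}, every $\pi B$ is safe.
Any member of $\V$ can be mapped to any other by a permutation of $V$,
so the union of the families $\pi B$ is $\V$.
Thus $\V$ is safe, contradicting Lemma \ref{ends}.

Now let $\varphi$ be a propositional formula with $k$ variables, which we identify with $k$ of the atoms of $V$.
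Let $B$ consist of the members of $\V$ that satisfy $\varphi$.
Every assignment to the variables extends to a member of $\V$, by making a suitable number of the other $k$ atoms true.
So $\varphi$ is unsatisfiable iff $B=\emptyset$, and this holds iff $B$ is safe.
Lemma \ref{slice} constructs a theory for $B$ in polynomial time.
\end{proof}

\subsection{Four Postulates}

Without Or, a logic is free to place the boundary between safe and unsafe families.
The next two theorems concern a single fixed logic, wherever it places that boundary.

A {\em testing algorithm} is given only $P$.
It learns about $S$ only by asking whether sets $X\subseteq P$ are feasible;
in particular, it is not told the size of $S$.
The proof below is the standard argument on certificates of a Boolean function with a transitive symmetry group.

\begin{thm} \label{tests}
Fix a logic that satisfies Consistency, Independence, Extensionality and Neutrality.
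A deterministic testing algorithm for this logic makes at least $\binom{2k}{k}^{1/2}$ tests
on some simple theory with $2k+1$ presumptions.
A bounded-error randomized testing algorithm needs $2^{\Omega(k)}$ tests in the worst case.
\end{thm}
\begin{proof}
On the families $\K_B$, only tests of members of $\V$ depend on $B$.
Let $T_0$ and $T_1$ be the sets of members of $\V$ that the algorithm tests when $B=\emptyset$ and when $B=\V$, respectively.
Suppose that $|T_0|\,|T_1|<|\V|$.
For a uniformly random permutation $\pi$ of $V$, the expected size of $T_0\cap\pi T_1$ is $|T_0|\,|T_1|/|\V|<1$.
So some $\pi$ makes this intersection empty.

On $B=\pi T_1$ the algorithm receives the same answers as on $B=\emptyset$, so $\pi T_1$ is safe.
On $B=T_1$ it receives the same answers as on $B=\V$, so $T_1$ is not safe.
This contradicts Lemma \ref{ends}.
Hence $T_0$ or $T_1$ has at least $|\V|^{1/2}$ members.

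For a total Boolean function, the deterministic query complexity is at most a constant times
the cube of the bounded-error randomized query complexity \cite{Nisan91}.
Safety is a total Boolean function of $B$, so the second claim follows.
\end{proof}

An algorithm that reads $S$ might do better.
Whether reading a circuit helps in deciding a property of the function it computes
is a difficult question in general \cite{BS00,IKKMR17}.
We can show that here a fast algorithm would have consequences outside logic.

A $k$-dimensional subspace $C$ of $\mathbb{F}_p^V$, for a prime $p$, is an {\em MDS code}
if its projection onto the coordinates in $Z$ is a bijection for every $Z\in\V$.
Two codes are {\em equivalent} if a permutation of $V$ maps one onto the other.
Babai's algorithm for code equivalence \cite{BCGQ11} tries every $Z$ and solves a graph isomorphism problem for each.
We know of no subexponential algorithm, even for MDS codes.
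The logic removes the need to try every $Z$.

\begin{thm} \label{codes}
Suppose some logic with Consistency, Independence, Extensionality and Neutrality
is computable on simple theories in deterministic quasi-polynomial time.
Then equivalence of MDS codes of length $2k$ and dimension $k$ over prime fields, given by generator matrices,
is decidable in quasi-polynomial time.
\end{thm}
\begin{proof}
Let $C$ be such a code.
For each $Z\in\V$ there is a unique matrix $M_Z$, with rows indexed by $Z$ and columns by $V\setminus Z$,
such that $(I\mid M_Z)$ generates $C$.
Let $\lambda_C(Z)$ be a canonical form of $M_Z$ under permutations of rows and of columns,
written as an integer of $m=k^2\lceil\log_2 p\rceil$ bits.
A matrix is a bipartite graph with coloured edges,
and graphs have canonical forms computable in quasi-polynomial time \cite{Babai19}.
So a circuit for $\lambda_C$ can be built in quasi-polynomial time.
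If $\lambda_C(Z)=\lambda_{C'}(Z')$ for some $Z$ and $Z'$, then $C$ and $C'$ are equivalent.

For $0\leq\theta\leq2^m$ let $B_\theta=\{Z\in\V\mid\lambda_C(Z)<\theta\}$.
By Lemma \ref{slice} we can decide in quasi-polynomial time whether $B_\theta$ is safe.
By Lemma \ref{ends}, $B_0$ is safe and $B_{2^m}$ is not.
Thus $m$ steps of bisection find a number $\theta(C)$ such that $B_{\theta(C)}$ is safe and $B_{\theta(C)+1}$ is not.
These two families differ, so $\theta(C)$ is a value of $\lambda_C$.
Hence $\theta(C)=\theta(C')$ implies that $C$ and $C'$ are equivalent.

Conversely, replacing $C$ by $\pi C$ replaces each $B_\theta$ by $\pi B_\theta$.
By Lemma \ref{ends} the bisection receives the same answers, so $\theta(\pi C)=\theta(C)$.
\end{proof}

\section{The Tractable Logics} \label{upper}

\subsection{Elementary Logics}

The logics of Section \ref{sec:dl} supply most of the upper bounds.

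\begin{propn} \label{easy}
On simple theories, the following hold.
\begin{enumerate}
\item Defeasible logic satisfies all postulates other than Consistency, in linear time.
\item Some linear-time logic satisfies all postulates other than Independence.
\item Some linear-time logic satisfies Consistency, Independence and Neutrality.
\item Some logic computable in time $O(N^2)$ satisfies all postulates other than Neutrality.
\item Some logic whose acceptance problem is in co-NP satisfies all five postulates.
\end{enumerate}
\end{propn}
\begin{proof}
(1) No fact or rule supports the negation of a presumption, so defeasible logic accepts all of $P$.

(2) Accept $P$ if it is feasible, and $\emptyset$ otherwise.
Or holds because $P\in\K(P,S_1)$ implies $P\in\K(P,S)$.
The other three postulates are immediate.

(3) Link two atoms if they occur in the same rule of $S$.
Accept the presumptions in a connected component unless $\Cn(P)$ contains an atom of that component together with its negation.
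Closure acts separately on the components, so the accepted set is feasible.
Independence and Neutrality are immediate.

(4) Scan $P$ in alphabetical order, keeping each presumption whose addition preserves feasibility.
The result is the lexicographically greatest member of $\K(P,S)$.
This gives Consistency, Independence and Extensionality.
The greatest member of a union of two families is the greatest member of one of them, which gives Or.

(5) Accept exactly the innocent presumptions.
They can be added to $\emptyset$ one at a time, so together they are feasible.
A presumption that is innocent for two families is innocent for their union, which gives Or.
Independence and Neutrality are immediate.
Failure of innocence is witnessed by a feasible $X$ for which $X\cup\{p\}$ is not feasible.
\end{proof}

\subsection{Threshold Logics}

It remains to meet the four postulates other than Or.
We now work with arbitrary theories $D=(F,R,>)$, as defined in Section \ref{sec:dl}.
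Let $n=|R_d|$; we may assume $n\geq1$.

The idea is to resolve conflicts in a random order and to measure how often each rule loses.
Rules that lose often enough are withdrawn.
Each run is the greedy construction of prioritized default logic \cite{Brewka94}.
Measuring blame by random orders is the idea behind Shapley inconsistency values \cite{HK10}.
Random thresholds are a known way to make sampled estimates reproducible \cite{ILPS22}.

A {\em random listing} of $R_d$ is formed by repeatedly choosing, uniformly,
one of the unlisted rules that is not inferior to any unlisted defeasible rule.
Given a listing and a set $W\subseteq R_d$, the {\em run} on $W$ starts with $M=\Cn(\emptyset)$.
While some unexamined rule of $W$ has its body contained in $M$, the run examines the first such rule in the listing.
Let $h$ be the head of that rule.
If $\Cn(M\cup\{h\})$ is contradictory, the rule is {\em blocked}.
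Otherwise $M$ is replaced by $\Cn(M\cup\{h\})$.
The final value of $M$ is the {\em outcome} of the run; it is never contradictory.

Let $b_W(r)$ be the probability that $r$ is blocked in the run on $W$.
Let $\Cl(W)$ be the least superset of $F$ closed under the strict rules and the rules of $W$.

\begin{defn}
Let $\tau=(\tau_1,\tau_2,\ldots)$ be a sequence of real numbers with $1/(2i)\leq\tau_i\leq1/i$.
Put $W_0=R_d$ and
\[
W_i=\{r\in W_{i-1}\mid b_{W_{i-1}}(r)<\tau_i\}.
\]
The {\em threshold logic} $L_\tau$ is defined by $L_\tau(D)=\Cl\bigl(\bigcap_i W_i\bigr)$.
\end{defn}

In the example of Section \ref{sec:dl}, each of $r_1$ and $r_2$ is blocked with probability $1/2$, and $r_3$ is never blocked.
So $W_2=\{r_3\}$ and only $\mathit{employed}$ is concluded, with or without the redundant rule.
If we add the priority $r_1>r_2$, then only $r_2$ is withdrawn,
and $\mathit{married}$ and $\mathit{hasWife}$ are concluded as well.

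\begin{lemma} \label{stop}
The set $\Cl(W_{2n})$ is not contradictory, and $W_i=W_{2n}$ for all $i\geq2n$.
Every run on $W_{2n}$ has outcome $L_\tau(D)$.
\end{lemma}
\begin{proof}
Throughout a run on $W$, both $M$ and each tested set $\Cn(M\cup\{h\})$ are contained in $\Cl(W)$.
So if $\Cl(W)$ is not contradictory, no rule is ever blocked.
Conversely, if a run blocks no rule, its outcome is closed under $W$ and therefore equals $\Cl(W)$.
So if $\Cl(W)$ is contradictory, every run blocks some rule,
and then $b_W(r)\geq1/n$ for some $r\in W$.

Suppose $\Cl(W_{2n})$ is contradictory.
Then so is $\Cl(W_{i-1})$ for each $i\leq2n$.
Since $\tau_i\leq1/n$ for $i\geq n$, each of the $n+1$ steps $i=n,\ldots,2n$ removes a rule.
This is impossible, as there are only $n$ rules.
The other claims now follow from the first paragraph.
\end{proof}

\begin{thm} \label{props}
Every threshold logic $L_\tau$ has the following properties,
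on theories without defeaters whose strict part is consistent.
\begin{enumerate}
\item $L_\tau(D)$ contains $F$, is closed under the strict rules, and is not contradictory.

\item $L_\tau$ commutes with every renaming of atoms and rules.

\item If $D_1$ and $D_2$ have no atom in common, then $L_\tau(D_1\cup D_2)=L_\tau(D_1)\cup L_\tau(D_2)$.

\item Let $D$ and $D'$ have the same defeasible rules, with the same priorities among them,
and let $\Lambda$ be the set of literals in those rules.
Suppose that, for every set $X$ of heads of defeasible rules,
the sets $\Cn(X)$ in $D$ and in $D'$ are either both contradictory, or both non-contradictory and equal on $\Lambda$.
Then $L_\tau(D)$ and $L_\tau(D')$ are equal on $\Lambda$.

\item If all runs on $R_d$ have the same outcome, then $L_\tau(D)$ is that outcome.
This applies when $>$ orders $R_d$ totally, and when $\Cl(R_d)$ is not contradictory.
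\end{enumerate}
In particular, $L_\tau$ satisfies Consistency, Independence, Extensionality and Neutrality.
\end{thm}
\begin{proof}
Part (1) follows from Lemma \ref{stop}.
Part (2) holds because the definition makes no use of names.

(3) Consider a random listing for $D_1\cup D_2$.
Given that the next rule listed belongs to $D_1$, it is uniform among the available rules of $D_1$.
So the restriction to $D_1$ is a random listing for $D_1$.

In a run, closure acts separately on the atoms of the two theories, and neither part of $M$ is ever contradictory.
Thus whether a rule of $D_1$ is applicable, and whether it is blocked, depend only on the part of $M$ in $D_1$.
Whenever the run examines a rule of $D_1$, that rule is the first applicable unexamined rule of $D_1$.
Hence the run restricts to a run for $D_1$, and the blocking probabilities agree.

The same holds for $D_2$.
The thresholds do not depend on the theory,
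so by induction each $W_i$ is the union of the corresponding sets for $D_1$ and $D_2$.

(4) At each stage of a run, $M=\Cn(X)$, where $X$ is the set of heads added so far.
By induction on the stages, runs for $D$ and $D'$ with the same listing and the same $W$ examine and block the same rules.
Their outcomes are therefore equal on $\Lambda$.
So the two theories have the same sets $W_i$, and the last claim of Lemma \ref{stop} applies.

(5) In a run on $R_d$ with outcome $M$,
the blocked rules are exactly those whose body is contained in $M$ and whose head is not in $M$.
If $M$ is the same for all runs, every blocking probability is $0$ or $1$, and $W_1$ consists of the unblocked rules.
The set $M$ is closed under $W_1$, and the defeasible rules used to derive it all lie in $W_1$.
So $\Cl(W_1)=M$, and no further rule is removed.

Finally, consider simple theories.
Consistency and Neutrality follow from (1) and (2).
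Extensionality follows from (4), since $\Cn(X)\cap P=X$ for all $X\subseteq P$.
A presumption that occurs in no strict rule is never blocked, which gives Independence.
\end{proof}

\subsection{The Algorithm}

The algorithm, shown in Figure \ref{algm}, replaces probabilities by observed frequencies.
It has a parameter $\varepsilon$, with $0<\varepsilon<1$.

\begin{figure}[ht]
\begin{tabbing}
1234\=1234\=\kill
$\eta=\varepsilon/(16n^3)$; \quad $s=\lceil 2\eta^{-2}\ln(4n^2/\varepsilon)\rceil$; \quad $W=R_d$ \\
{\bf for} $i=1,\ldots,2n$ \\
\> read a number $t$ with $|t-\tau_i|\leq\eta/2$ \\
\> perform $s$ runs on $W$, with independent random listings \\
\> remove from $W$ every rule that was blocked in at least $ts$ of these runs \\
{\bf end for} \\
{\bf return} $\Cl(W)$
\end{tabbing}
\caption{Inference algorithm for a threshold logic}
\label{algm}
\end{figure}

\begin{thm} \label{alg}
Let $D$ be a theory of size $N$ with $n$ defeasible rules, no defeaters and a consistent strict part.
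The algorithm takes time $O(n^8N\varepsilon^{-2}\log(2n/\varepsilon))$.
Suppose the $\tau_i$ are drawn independently and uniformly from their intervals.
Then, with probability at least $1-\varepsilon$, the sequence $\tau$ is such that
the algorithm returns $L_\tau(D)$ with probability at least $1-\varepsilon$.
\end{thm}
\begin{proof}
A run examines at most $n$ rules.
Finding and examining each takes time $O(N)$.
There are $2ns$ runs, which gives the time bound.

Call $\tau$ {\em clear} if $|b_{W_{i-1}}(r)-\tau_i|>\eta$ for all $i\leq2n$ and all $r\in W_{i-1}$.
The set $W_{i-1}$ is determined by $\tau_1,\ldots,\tau_{i-1}$.
Given these values, $\tau_i$ has density $2i\leq4n$, and it must avoid at most $n$ intervals of length $2\eta$.
So the probability that $\tau$ is not clear is at most
\[
2n\cdot n\cdot2\eta\cdot4n=\varepsilon .
\]

Fix a clear $\tau$, and suppose that $W=W_{i-1}$ at the start of step $i$.
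By Hoeffding's inequality, the observed frequency for a rule $r$ differs from $b_W(r)$ by more than $\eta/2$
with probability at most
\[
2\exp(-s\eta^2/2)\leq\varepsilon/(2n^2).
\]
If this happens for no rule, then each frequency is below $t$ exactly when $b_W(r)<\tau_i$,
and the step ends with $W=W_i$.
There are $2n$ steps and at most $n$ rules in each.
So, with probability at least $1-\varepsilon$, the algorithm ends with $W=W_{2n}$.
By Lemma \ref{stop} it then returns $L_\tau(D)$.
\end{proof}

Taking $\varepsilon=1/6$, and reading the thresholds from the bits of $\omega$,
we obtain a random logic computable in polynomial time.
On simple theories the algorithm is a testing algorithm.
By Theorem \ref{tests}, no testing algorithm achieves a polynomial bound on all theories for a fixed $\tau$.

Combining Proposition \ref{easy} with Theorems \ref{quad}, \ref{conp}, \ref{props} and \ref{alg}
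gives the classification.

\begin{thm} \label{main}
Let $\Pi$ be a set of the five postulates that contains Extensionality if it contains Or.
On simple theories, the cost of meeting $\Pi$ is as follows.
\begin{enumerate}
\item
If $\Pi$ omits Consistency, Independence or Extensionality,
then $\Pi$ is satisfied by a logic computable in deterministic linear time.

\item
If $\Pi$ contains these three postulates but not all five,
then $\Pi$ is satisfied by a random logic computable in polynomial time.
If $\Pi$ omits Neutrality, an ordinary logic and deterministic time $O(N^2)$ suffice.
Assuming randomized SETH, no random logic satisfying $\Pi$ is computable in time $O(N^{2-\delta})$, for any $\delta>0$.

\item
If $\Pi$ contains all five postulates, then acceptance is co-NP-hard for every logic satisfying $\Pi$,
and co-NP-complete for some such logic.
No random logic satisfying $\Pi$ is computable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
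\end{enumerate}
\end{thm}

\section{Discussion} \label{disc}

The proofs separate three sources of cost that occur together in sceptical default reasoning.

\begin{itemize}
\item conflict through strict rules \\
A logic with the first three postulates must pick out one tenable presumption from many that the strict rules refute.
This is the source of the quadratic bound.
Under randomized SETH, it gives a precise form to Maher's expectation about non-local conflict.
Consistency alone is not the cause, as Proposition \ref{easy} shows.

\item impartiality \\
Breaking ties by name is cheap.
A neutral logic must instead draw a line, invariant under renaming,
between an innocent presumption and one that is fully involved in a conflict.
No fixed line can be decided with few feasibility tests.
A random line is unlikely to pass close to a given theory.

\item reasoning by cases \\
Or removes the freedom to place that line.
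In the proof of Theorem \ref{conp}, a single maximal feasible set that omits $q$,
among exponentially many, forces the rejection of $q$.
\end{itemize}

The lower bounds use no priorities, defeaters or cyclic rules.
They therefore apply whatever a logic does about team defeat, ambiguity or loops.
They do depend on conjunction in the bodies of strict rules,
and on the freedom that Extensionality allows in auxiliary atoms.

The threshold logics are bolder than sceptical default logic on simple theories.
They accept every innocent presumption, and they may also accept one that loses very rarely.
That tolerance allows them to avoid deciding innocence.

\section{Conclusion} \label{conc}

We have classified the combinations of five postulates into those that can be met in linear time,
those that can be met by a random logic in polynomial time but need essentially quadratic time under randomized SETH,
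and the one that forces co-NP-hardness.

Two gaps remain, both for the four postulates other than Or.
We have not shown that every fixed logic with these postulates is NP-hard or co-NP-hard;
Theorems \ref{tests} and \ref{codes} are weaker evidence of worst-case difficulty.
Also, the polynomial in Theorem \ref{alg} is far above the quadratic lower bound,
and it would have to be reduced considerably before threshold logics could be used on large rule sets.

\end{document}
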